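\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\reg}{{\rm reg}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\fl}[1]{\lfloor#1\rfloor}
\newcommand{\ST}{{\rm E}^{\rm st}}
\newcommand{\SC}{{\rm E}^{\rm sc}}
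\newcommand{\ER}{{\rm E}^{\rm er}}
\DeclareMathOperator{\tr}{Tr}

\title{\Large\textbf{Exchange rates for pure-state entanglement\\
in parallel quantum channel discrimination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized relative entropy of two quantum channels has two versions, one without a reference system and one with an unlimited reference. We ask which measure of entanglement governs the range between them. We consider parallel strategies whose inputs are prepared from copies of a bipartite pure state by local operations and classical communication. We determine how many copies of an entangled state $\psi$ are needed, per copy of an entangled state $\phi$, to do at least as well for every pair of finite-dimensional channels and every supply rate. For Stein and strong converse exponents the answer is the largest ratio $H_\alpha(\phi)/H_\alpha(\psi)$ of R\'enyi entanglement entropies over $\alpha\in[0,1]$. For error exponents it is the largest ratio over $\alpha\in[0,\infty]$. We also find the exact rate when the Stein exponent need only be preserved up to $r$ bits per copy of $\phi$. This rate tends to the ratio of von Neumann entropies as $r\to0$. In particular, a reference system cannot in general be compressed to its entropy. There are qubit channels whose optimal Stein exponent is finite and is attained by copies of an arbitrarily weakly entangled probe, although every parallel strategy attaining it must store almost one qubit per channel use.
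\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A test between two hypotheses can fail in two ways. If the Type-I error (rejecting a true null hypothesis) is only required to vanish, the best exponential decay rate of the Type-II error is called the Stein exponent. For copies of two quantum states it equals the relative entropy $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]$~\cite{HP,ON}.

To distinguish two channels $\cN$ and $\cM$, the experimenter also chooses an input, and may keep a reference system that is entangled with it. For coherent (that is, parallel) strategies with an unlimited reference, the Stein exponent is the regularized channel relative entropy $D^\reg(\cN\|\cM)$~\cite{WW}. The corresponding strong converse has recently been proved~\cite{GJL,WY,SS}. Fang, Gour and Wang~\cite{FGW} developed the opposite extreme, in which no reference is kept. They identified its Stein exponent with the regularized \emph{unstabilized} divergence $d^\reg(\cN\|\cM)$, and expressed the quantum capacity through that divergence.

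These two quantities are the end points of a trade-off. Suppose that $t$ copies of a bipartite pure state $\psi$ are supplied per channel use, and may be processed by local operations and classical communication (LOCC) before the channels act. Write $\ST_\psi(t)$ for the resulting Stein exponent. Our question is the following.
\begin{quote}
\emph{Which measure of the entanglement of $\psi$ determines its value for channel discrimination?}
\end{quote}
The expected answer is the entanglement entropy $H(\psi)$. A reference can be compressed to its entropy~\cite{Sch}, pure states are asymptotically interconvertible at the ratio of their entropies~\cite{BBPS}, and limited entanglement enters the classical capacity in this way~\cite{Shor}. This answer is correct when $\cM$ always outputs a fixed full-rank state (Remark~\ref{rem:replacer}).

For other pairs the usual argument breaks down, since the error of an approximate conversion can swamp an exponentially small Type-II error. This observation alone does not answer the question. The experimenter is free to design an entirely different probe and test on $n$ uses, whereas the channels must remain memoryless. We show that for suitable channels no such redesign avoids the loss, and we compute the resulting exchange rates. All results concern coherent strategies and pure resource states.

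\begin{itemize}
\item In Section~\ref{sec:stein} we find the infimum of the numbers $c$ such that $\ST_\psi(ct)\ge\ST_\phi(t)$ for all channel pairs and all $t$. It equals
\begin{equation}\label{eq:intro}
\max_{0\le\alpha\le1}\frac{H_\alpha(\phi)}{H_\alpha(\psi)} .
\end{equation}
This is the end point of an exact formula that applies when exponents need only be preserved up to $r$ bits per copy of $\phi$. For instance, the number of memory qubits that replaces one copy of $\phi$ is then $\max\{H(\tau):D(\tau\|\lambda^\phi)\le r\}$, where $\lambda^\phi$ is the Schmidt distribution. It rises from the entropy to the logarithm of the Schmidt rank as $r$ grows.

\item In Section~\ref{sec:fixed} we show that incompressibility occurs in every input dimension $|A|\ge2$. For any probe of full Schmidt rank we construct pairs with arbitrarily large finite $D^\reg$ for which copies of that probe are optimal. With $q$ memory qubits per use, their exponent is $(q/\log|A|)D^\reg$ up to a constant depending only on the probe. Thus, however weakly entangled the probe is, the best use of a small memory is essentially to leave some of the channels idle.

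\item In Section~\ref{sec:regimes} we treat the other two regimes considered in~\cite{FGW}. The exchange rate for strong converse exponents is again~\eqref{eq:intro}. For error exponents the range of $\alpha$ becomes $[0,\infty]$.
\end{itemize}

The closest earlier work on limited references concerns the success probability of a single discrimination experiment. In that setting every entangled state helps for some pair of channels~\cite{PW}, a larger Schmidt number helps in suitable tasks~\cite{BCP}, and the necessary memory dimension has been studied in~\cite{PuW,Ohst}. These results do not bound the exponent of $n$ uses of a fixed pair. The recent incompressibility theorems~\cite{Wolff,SZ} concern a different quantity, the mutual information of a single copy of a state.

The formulas that we obtain are familiar from state conversion. Expression~\eqref{eq:intro} is the cost of exact LOCC conversion with success probability tending to one, found by Jensen and Vrana~\cite{JV}. Its analogue on $[0,\infty]$ is the cost of exact deterministic conversion, found by Jensen~\cite{Jen}. The memory rate in the first item is the rate of Schumacher compression with error exponent $r$~\cite{Hay}. Our achievability arguments use or adapt these results. The main contribution is the converses, which show that memoryless channel pairs enforce these rates against all coherent strategies.

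\section{Preliminaries}

In this section we fix notation, collect what we need about pure-state entanglement, and define the discrimination task.

\subsection{Notation}

All Hilbert spaces are finite dimensional and $\log$ has base two. The identity channel is $\cI$, the channel with constant output $\sigma$ is $\cR^\sigma$, and $\|\cdot\|_\alpha$ is the Schatten norm. Identity maps on a reference $R$ are usually omitted. We use the same letter for a unit vector and its density operator, and $\Phi$ denotes one ebit. As in~\cite{FGW},
\[
d(\cN\|\cM)=\sup_\rho D(\cN(\rho)\|\cM(\rho)),\qquad
D(\cN\|\cM)=\sup_{R}d(\cI_R\ox\cN\|\cI_R\ox\cM).
\]
The regularization is $d^\reg(\cN\|\cM)=\sup_n\frac1n d(\cN^{\ox n}\|\cM^{\ox n})$, and likewise for $D^\reg$.

\subsection{Pure-state entanglement}

For a bipartite pure state $\psi$, let $\lambda^\psi$ list the nonzero eigenvalues of either marginal in nonincreasing order. Define
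\[
H_\alpha(\psi)=\frac1{1-\alpha}\log\sum_i(\lambda^\psi_i)^\alpha,
\qquad
T_L(\psi)=\sum_{i>L}\lambda^\psi_i\quad(L=0,1,2,\dots).
\]
The orders $0$, $1$ and $\infty$ are defined by continuity, and $H=H_1$. A distribution compared with $\lambda^\psi$ is always taken on the same alphabet. For $\alpha\in(0,1)$ we write $\kappa=\alpha/(1-\alpha)$ throughout, and we use the standard formula
\begin{equation}\label{eq:var}
H_\alpha(\psi)=\max_\nu\big[H(\nu)-\kappa D(\nu\|\lambda^\psi)\big].
\end{equation}

Jonathan and Plenio~\cite{JP}, extending~\cite{Nie,Vid}, showed that LOCC can turn $\psi$ into an ensemble $\{p_x,\xi_x\}$ of pure states, with $x$ known to both parties, if and only if
\begin{equation}\label{eq:JP}
\sum_xp_xT_L(\xi_x)\le T_L(\psi)\qquad\text{for all }L\ge0.
\end{equation}
In particular, $\xi$ can be obtained with heralded success probability $p\le1$ whenever $pT_L(\xi)\le T_L(\psi)$ for all $L\ge1$.

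\begin{lemma}\label{lem:tails}
Let $\psi$ be a bipartite pure state.
\begin{enumerate}
\item[(i)] For $\alpha\in(0,1)$ and $L\ge0$, we have $T_L(\psi)\le\big(2^{H_\alpha(\psi)}/(L+1)\big)^{1/\kappa}$.
\item[(ii)] There is a sequence $o_m\to0$, depending only on $\psi$, such that
\[
T_L(\psi^{\ox m})\ge2^{-m(D(\nu\|\lambda^\psi)+o_m)}
\]
for every distribution $\nu$ and every $L\le2^{m(H(\nu)-o_m)}$.
\item[(iii)] Let $c>0$ and $a\ge0$. If $b-\kappa a\le cH_\alpha(\psi)$ for all $\alpha\in(0,1)$, then some distribution $\nu$ satisfies $cD(\nu\|\lambda^\psi)\le a$ and $cH(\nu)\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Z=\sum_i(\lambda^\psi_i)^\alpha$. For $i>L$ we have $(\lambda_i^\psi)^\alpha\le Z/(L+1)$. Hence $T_L(\psi)\le Z\,(Z/(L+1))^{1/\kappa}$, which is the claim.

(ii) Round $\nu$ to a type of length $m$. The functions $H$ and $D(\cdot\|\lambda^\psi)$ are uniformly continuous. For a suitable $o_m$, the type class therefore has at least $2\cdot2^{m(H(\nu)-o_m)}$ members and probability at least $2\cdot2^{-m(D(\nu\|\lambda^\psi)+o_m)}$. Its members are equiprobable, so deleting any $L$ strings leaves at least half of that probability.

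(iii) By~\eqref{eq:var},
\[
b\le\inf_{\kappa>0}\max_\nu\big[cH(\nu)+\kappa\big(a-cD(\nu\|\lambda^\psi)\big)\big].
\]
The bracket is affine in $\kappa$, and continuous and concave on the compact set of $\nu$. By Sion's minimax theorem the right side equals $\max\{cH(\nu):cD(\nu\|\lambda^\psi)\le a\}$.
\end{proof}

\subsection{Channel discrimination with limited entanglement}

A sender controls the inputs of $n$ uses of a channel from $A$ to $B$, which is either $\cN$ (the null hypothesis) or $\cM$. A receiver obtains the outputs, and the two share a pure state $\Psi$. In a \emph{coherent strategy assisted by $\Psi$}, they first run a finite LOCC protocol that leaves $A^n$ with the sender and a system $R$ with the receiver. The sender feeds $A^n$ to the channels and takes no further part. The receiver then measures $RB^n$.

A system that would be discarded can instead be measured in a basis, with the outcome announced. We may thus assume that the protocol prepares an ensemble $\{p_x,\xi_x\}$ of pure \emph{probes} on $RA^n$, and that the receiver uses tests $0\le\Pi_x\le I$. The Type-I and Type-II errors are
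\[
\ve_n=\sum_xp_x\tr[(I-\Pi_x)\cN^{\ox n}(\xi_x)],\qquad
\beta_n=\sum_xp_x\tr[\Pi_x\cM^{\ox n}(\xi_x)].
\]
A sequence of strategies \emph{uses $\psi$ at rate $t$} if its $n$th member is assisted by $\psi^{\ox\fl{tn}}$.

\begin{definition}[Stein exponent]
The exponent $\ST_\psi(t)=\ST_\psi(t|\cN\|\cM)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over sequences that use $\psi$ at rate $t$ and have $\ve_n\to0$.
\end{definition}

The argument of~\cite{WW,FGW} expresses this exponent as a channel divergence. Let $d_\Psi(\cN\|\cM)$ be the supremum of $\sum_xp_xD(\cN(\xi_x)\|\cM(\xi_x))$ over the ensembles obtainable from $\Psi$.

\begin{proposition}\label{prop:stein}
For all $t\ge0$ and $\theta\in(0,1]$,
\[
\ST_\psi(t)=\sup_n\frac1n\,d_{\psi^{\ox\fl{tn}}}(\cN^{\ox n}\|\cM^{\ox n}),
\qquad
\ST_\psi(\theta t)\ge\theta\,\ST_\psi(t).
\]
\end{proposition}

\begin{proof}
Data processing gives $(1-\ve_n)\log(1/\beta_n)\le d_\Psi(\cN^{\ox n}\|\cM^{\ox n})+1$. Conversely, repeat a fixed ensemble on blocks of $n$ uses and apply the quantum Stein's lemma to the labelled outputs. For the last inequality, use only $\fl{\theta n}$ of the channels.
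\end{proof}

By~\eqref{eq:JP}, the probes obtainable from $k$ ebits are exactly those of Schmidt rank at most $2^k$. So $\ST_\Phi(q)$ is the Stein exponent with $q$ qubits of quantum memory per use and free classical memory. Its end points are $\ST_\Phi(0)=d^\reg(\cN\|\cM)$ and $\ST_\Phi(\log|A|)=D^\reg(\cN\|\cM)$.

\section{The exchange rate for the Stein exponent}\label{sec:stein}

In this section we compare two entangled pure states by their performance on all channel pairs. We keep track of how large an exponent has to be preserved, because the answer depends on it.

\begin{definition}[Exchange rate]\label{def:rate}
For $r\in(0,\infty]$, let $c_r(\phi|\psi)$ be the infimum of all $c>0$ such that
\[
\ST_\psi(ct|\cN\|\cM)\ge\min\big\{\ST_\phi(t|\cN\|\cM),\,rt\big\}
\]
for every $t>0$ and every pair $\cN,\cM$, of any finite dimensions.
\end{definition}

Restricting the maximum in~\eqref{eq:var}, define
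\[
H_{\alpha,r}(\phi)=\max\big\{H(\tau)-\kappa D(\tau\|\lambda^\phi):\ D(\tau\|\lambda^\phi)\le r\big\}.
\]

\begin{theorem}[Stein exchange rate]\label{thm:main}
For all entangled pure states $\phi,\psi$ and all $r\in(0,\infty]$,
\begin{equation}\label{eq:main}
c_r(\phi|\psi)=\sup_{0<\alpha<1}\frac{H_{\alpha,r}(\phi)}{H_\alpha(\psi)} .
\end{equation}
\end{theorem}

We denote the right side of~\eqref{eq:main} by $c_*$. It is positive and finite. The next three subsections prove the theorem.

\subsection{Achievability}

A heralded failure in preparing the probe can be charged to the Type-I error. Only unheralded errors have to be exponentially small. The following lemma provides such a conversion; for $r=\infty$ its rate is that of~\cite{JV}.

\begin{lemma}\label{lem:convert}
Let $c>c_*$. There are unit vectors $\phi_m$ that can be obtained exactly from $\psi^{\ox\fl{cm}}$ by LOCC, with heralded success probability tending to one, such that
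\[
\big\|\ket{\phi_m}-\ket\phi^{\ox m}\big\|^2\le2^{-mr+o(m)}.
\]
For $r=\infty$ one can take $\phi_m=\phi^{\ox m}$.
\end{lemma}

\begin{proof}
In the Schmidt decomposition of $\phi^{\ox m}$, keep the strings whose type $\tau$ satisfies $D(\tau\|\lambda^\phi)\le r$, and normalize. The number $N_m$ of types is polynomial in $m$, and the discarded weight is at most $N_m2^{-mr}$. This gives the distance bound. Put $\Psi_m=\psi^{\ox\fl{cm}}$. By~\eqref{eq:JP} it remains to show that $T_L(\Psi_m)\ge(1-o(1))T_L(\phi_m)$, uniformly in $L$.

Let $g=(c-c_*)H(\psi)/2$. Since $H_{\alpha,r}(\phi)\ge H(\phi)$, we have $c_*H(\psi)\ge H(\phi)$, and so $cH(\psi)\ge H(\phi)+2g$. By the law of large numbers, $T_L(\Psi_m)\to1$ uniformly for $L\le2^{m(H(\phi)+g)}$.

Now let $L>2^{m(H(\phi)+g)}$, with $m$ large and $T_L(\phi_m)>0$. The type classes with at most $L/N_m$ members contain at most $L$ strings in total. Let $\tau$ be the type of the heaviest of the other retained classes, and put $a=D(\tau\|\lambda^\phi)$. Then
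\begin{equation}\label{eq:types}
L\le N_m2^{mH(\tau)},\qquad T_L(\phi_m)\le2N_m2^{-ma}.
\end{equation}
The first inequality forces $H(\tau)\ge H(\phi)+g/2$. Hence $a$ is bounded below by a positive constant independent of $L$ and $m$.

As $a\le r$, we have $H(\tau)-\kappa a\le c_*H_\alpha(\psi)$ for all $\alpha\in(0,1)$. Lemma~\ref{lem:tails}(iii) gives $\nu$ with $c_*D(\nu\|\lambda^\psi)\le a$ and $c_*H(\nu)\ge H(\tau)$. Fix $\zeta\in(0,1)$ with $\zeta H_0(\phi)\le g$. Put $\vartheta=(1-\zeta)c_*/c$ and $\nu'=\vartheta\nu+(1-\vartheta)\lambda^\psi$. Convexity of $D$ and concavity of $H$ give
\[
cD(\nu'\|\lambda^\psi)\le(1-\zeta)a,\qquad
cH(\nu')\ge(1-\zeta)H(\tau)+2g\ge H(\tau)+g.
\]
By~\eqref{eq:types}, Lemma~\ref{lem:tails}(ii) applies to $\nu'$ and yields $T_L(\Psi_m)\ge2^{-m(1-\zeta)a-o(m)}$, uniformly in $L$. For large $m$ this exceeds the bound on $T_L(\phi_m)$ in~\eqref{eq:types}.
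\end{proof}

\begin{proof}[Proof of $c_r\le c_*$]
Let $c>c_*$, and take strategies that use $\phi$ at rate $t$ with $\ve_n\to0$. Put $m=\fl{tn}$ and attempt the conversion of Lemma~\ref{lem:convert}. If it fails, declare $\cM$. If it succeeds, run the given strategy on $\phi_m$. The Type-I error still tends to zero.

Under $\cM$, the whole given strategy is described by an effect $0\le\Gamma\le I$ on the shared systems, with $\beta_n=\|\Gamma^{1/2}\ket\phi^{\ox m}\|^2$. The new Type-II error is therefore at most
\[
\|\Gamma^{1/2}\ket{\phi_m}\|^2\le2\beta_n+2\big\|\ket{\phi_m}-\ket\phi^{\ox m}\big\|^2 .
\]
Hence $\ST_\psi(ct)\ge\min\{\ST_\phi(t),rt\}$.
\end{proof}

\subsection{Channels that detect the tail of the Schmidt distribution}

We now construct a pair for which a small, highly entangled part of the probe cancels the false alarms caused by its large part.

Fix an integer $K\ge2$ and reals $1\le a\le\ell$. Put $\mu=2^{-a}$ and $\delta=2^{-\ell}$. Let $A$ and $B$ have basis $\ket0,\dots,\ket K$, and let an environment $F$ have basis $\ket{i,j}$ with $1\le i\le K$ and $0\le j\le K$. Define maps from $A$ to $BF$ by
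\[
V=\frac1{\sqrt K}\sum_{i=1}^K\sum_{j=0}^K\ket i_B\ket{i,j}_F\bra j_A,
\qquad
W=\sum_{i=1}^K\ket0_B\ket{i,0}_F\bra i_A ,
\]
and let $U=\sqrt\mu\,V+\sqrt{1-\mu}\,W$. We have $V^\dagger V=I$, $V^\dagger W=0$ and $W^\dagger W=I-\proj0$. The following maps are therefore channels:
\begin{equation}\label{eq:pair}
\begin{gathered}
\cN(\rho)=\tr_F[V\rho V^\dagger],\qquad
\cF(\rho)=\tr_F[U\rho U^\dagger]+(1-\mu)\bra0\rho\ket0\proj0,\\
\cM=\delta\cN+(1-\delta)\cF .
\end{gathered}
\end{equation}
The null channel $\cN$ has the constant output $\pi_K=\frac1K\sum_{i=1}^K\proj i$. Since $\cM-\delta\cN$ is completely positive, $D^\reg(\cN\|\cM)\le\ell$.

\begin{lemma}\label{lem:probe}
Let $\eta\in(0,1)$ and $\ket{\xi_\eta}=\sqrt{1-\eta}\,\ket0\ket0+\sqrt{\eta/K}\sum_{i=1}^K\ket i\ket i$. For the pair~\eqref{eq:pair} there is a test that accepts $\cN(\xi_\eta)$ with probability
\[
y=\frac{(1-\eta)\,\eta(1-\mu)}{\eta(1-\mu)+\mu(1-\eta)}
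\]
and accepts $\cM(\xi_\eta)$ with probability $\delta y$. The relative entropy of its two outcome distributions is at least $y\ell-1$.
\end{lemma}

\begin{proof}
The support of $\cF(\xi_\eta)$ in $RB$ is spanned by $\ket0\ket0$, the vectors $\ket j\ket i$ with $i,j\ge1$, and the vectors
\[
\sqrt{\mu(1-\eta)}\,\ket0\ket i+\sqrt{\eta(1-\mu)}\,\ket i\ket0\qquad(i\ge1).
\]
It is orthogonal to the $K$ mutually orthogonal vectors
\[
\sqrt{\eta(1-\mu)}\,\ket0\ket i-\sqrt{\mu(1-\eta)}\,\ket i\ket0\qquad(i\ge1).
\]
The projector onto their span accepts $\cN(\xi_\eta)=(\xi_\eta)_R\ox\pi_K$ with probability $y$. The relative entropy is $y\ell+(1-y)\log\frac{1-y}{1-\delta y}\ge y\ell-1$.
\end{proof}

If $\mu\ll\eta\ll1$, a tail of weight $\eta$ and rank $K$ thus gives an exponent close to $\ell$. The next result limits what any strategy can do with less. Its proof is an instance of the polynomial method~\cite{BBCMW}. The output amplitudes are polynomials in the bits that record which uses of $\cM$ act as $\cF$. We show that limited entanglement makes the terms of high degree negligible.

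\begin{proposition}\label{prop:key}
Consider any coherent strategy for $n$ uses of the pair~\eqref{eq:pair}, assisted by $\Psi$. Suppose that $H_\alpha(\Psi)\le nh$ for some $\alpha\in(0,1)$, that $\log K>\kappa a$, and that
\[
\theta:=\frac{h+2+6\kappa}{\log K-\kappa a}\le1 .
\]
Then
\begin{equation}\label{eq:key}
1-\ve_n\le6\Big(\frac9{16}\Big)^n+3\cdot18^n\,2^{n(a+\theta(\ell-a))}\beta_n .
\end{equation}
\end{proposition}

\begin{proof}
First fix one branch of the ensemble, with probe $\xi$, test $\Pi$ and errors $\ve,\beta$. Put $k=\fl{\theta n}$ and $\gamma=\sqrt{(1-\mu)/\mu}\le2^{a/2}$.

\emph{Step 1: a polynomial.} For $S\subseteq\{1,\dots,n\}$, let $J_S$ apply $W$ on the sites in $S$ and $V$ on the others. This is a contraction. Put $u_S=J_S\ket\xi$, and for $z\in\{0,1\}^n$ define
\[
P(z)=\Pi^{1/2}\bigotimes_{l=1}^n(V+z_l\gamma W)\ket\xi
=\sum_S\gamma^{|S|}\Big(\prod_{l\in S}z_l\Big)\Pi^{1/2}u_S .
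\]
Then $\|P(0)\|^2=1-\ve$. Write $|z|=\sum_lz_l$. In the expansion of $\cM^{\ox n}$, keep only the term with $\cF$ on the sites where $z_l=1$ and $\cN$ elsewhere. Since $U=\sqrt\mu(V+\gamma W)$, this gives
\[
\beta\ge\big((1-\delta)\mu\big)^{|z|}\delta^{n-|z|}\|P(z)\|^2 .
\]
Using $\delta\le\mu\le1/2$, we obtain
\begin{equation}\label{eq:values}
\|P(z)\|^2\le\Omega\beta\quad\text{whenever }|z|\ge n-k,
\qquad\text{where }\Omega=2^n\,2^{n(a+\theta(\ell-a))}.
\end{equation}

\emph{Step 2: removing the high degrees.} For $|S|>k$ put $L_S=\fl{K^{|S|}/4^n}$, and let $\ket{\xi_S}$ be the sum of the $L_S$ leading Schmidt terms of $\ket\xi$. The vector $J_S\ket{\xi_S}$ occupies at most $L_S$ dimensions of $R$, one dimension of each output in $S$, and $K$ dimensions of each other output. Its Schmidt rank across $RB^n:F^n$ is therefore at most $L_SK^{n-|S|}\le(K/4)^n$.

There are at most $2^n$ such sets $S$. Hence some projector $Q$ on $F^n$, whose kernel has dimension at most $(K/2)^n$, annihilates all the vectors $J_S\ket{\xi_S}$. It follows that
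\[
\|Qu_S\|^2\le T_{L_S}(\xi)\qquad(|S|>k).
\]
The marginal of $u_\emptyset$ on $F^n$ is $\pi_K^{\ox n}\ox\xi_{A^n}$, which is at most $K^{-n}I$. So $\|(I-Q)u_\emptyset\|^2\le2^{-n}$.

Let $\widetilde P$ be the part of $QP$ of degree at most $k$. The operators $Q$ and $\Pi$ act on different systems and commute. Therefore, for all $z\in\{0,1\}^n$,
\begin{equation}\label{eq:trunc}
\|P(0)\|\le\|\widetilde P(0)\|+2^{-n/2},\qquad
\|\widetilde P(z)\|\le\|P(z)\|+\Delta,
\end{equation}
where $\Delta=\sum_{|S|>k}2^{a|S|/2}\sqrt{T_{L_S}(\xi)}$.

\emph{Step 3: extrapolation.} Let $z^{(S)}$ be the bit string that vanishes exactly on $S$. In the variables $1-z_l$, the polynomial $\widetilde P$ is still multilinear of degree at most $k$. M\"obius inversion gives
\[
\widetilde P(0)=\sum_{|S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S|-|S'|}\,\widetilde P(z^{(S')}).
\]
There are at most $3^n$ terms, and each is evaluated at a point with $|z|\ge n-k$. By~\eqref{eq:values} and~\eqref{eq:trunc},
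\[
\sqrt{1-\ve}\le2^{-n/2}+3^n\big(\sqrt{\Omega\beta}+\Delta\big).
\]
Squaring and applying the Cauchy--Schwarz inequality twice, we get
\begin{equation}\label{eq:branch}
1-\ve\le3\cdot2^{-n}+3\cdot9^n\Omega\beta+3\cdot18^n\sum_{|S|>k}2^{a|S|}T_{L_S}(\xi).
\end{equation}

\emph{Step 4: averaging.} Average~\eqref{eq:branch} over the ensemble. By~\eqref{eq:JP}, each average of $T_{L_S}(\xi)$ is at most $T_{L_S}(\Psi)$. Since $L_S+1\ge K^{|S|}/4^n$ and $|S|\ge\theta n$, Lemma~\ref{lem:tails}(i) gives
\[
2^{a|S|}T_{L_S}(\Psi)\le2^{[\,n(h+2)-|S|(\log K-\kappa a)\,]/\kappa}\le2^{-6n}.
\]
The last term of~\eqref{eq:branch} thus averages to at most $3(36/64)^n=3(9/16)^n$. The first term is smaller than this, and~\eqref{eq:key} follows.
\end{proof}

\subsection{Converse}

The numerical constants in Proposition~\ref{prop:key} do not depend on $K$, $a$ or $\ell$. They become negligible when many copies of the resource are supplied per use.

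\begin{proposition}\label{prop:separate}
Let $0<c<c_*$. There are an integer $m$, a pair with $D^\reg(\cN\|\cM)<rm$, and a number $e>0$ with the following properties.
\begin{enumerate}
\item[(i)] Using $\phi$ at rate $m$, one can achieve a Type-II exponent larger than $e$ while $\ve_n$ decays exponentially.
\item[(ii)] For every sequence that uses $\psi$ at rate $cm$ and has $\liminf_n-\frac1n\log\beta_n\ge e$, the quantity $1-\ve_n$ decays exponentially.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\alpha\in(0,1)$ and $\tau$ with $D(\tau\|\lambda^\phi)\le r$ and
$cH_\alpha(\psi)<H(\tau)-\kappa D(\tau\|\lambda^\phi)$.
Moving $\tau$ slightly towards $\lambda^\phi$, we may assume that $D(\tau\|\lambda^\phi)<r$. Pick reals such that
\[
D(\tau\|\lambda^\phi)<a_1<a_2<\ell_0<r,\qquad
cH_\alpha(\psi)+\kappa a_2<b<H(\tau).
\]
For large $m$, take the pair~\eqref{eq:pair} with $K=\lceil2^{mb}\rceil$, $a=ma_2$ and $\ell=m\ell_0$. Then $D^\reg(\cN\|\cM)\le m\ell_0<rm$.

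Put $\eta=2^{-ma_1}$. Lemma~\ref{lem:tails}(ii) gives $T_K(\phi^{\ox m})\ge\eta$ for large $m$. On the other hand, $T_L(\xi_\eta)\le\eta$ for $1\le L\le K$, and $T_L(\xi_\eta)=0$ for $L>K$. By~\eqref{eq:JP}, $\phi^{\ox m}$ can be converted deterministically into $\xi_\eta$. As $m\to\infty$, both $\eta$ and $\mu/\eta$ tend to zero. The test of Lemma~\ref{lem:probe} therefore has relative entropy $m\ell_0-o(m)$. Repeating it on each use gives a classical i.i.d.\ testing problem. In that problem every smaller Type-II exponent is achievable with exponentially small Type-I error.

For $\psi$ at rate $cm$, apply Proposition~\ref{prop:key} with $h=cmH_\alpha(\psi)$. As $m\to\infty$,
\[
\theta\longrightarrow\theta_0=\frac{cH_\alpha(\psi)}{b-\kappa a_2}<1 .
\]
By~\eqref{eq:key}, property~(ii) holds whenever
\[
e>a+\theta(\ell-a)+\log18=m\big(a_2+\theta_0(\ell_0-a_2)\big)+o(m).
\]
Choose $e_0$ strictly between $a_2+\theta_0(\ell_0-a_2)$ and $\ell_0$. Then $e=me_0$ has both properties for large $m$.
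\end{proof}

For this pair, $\ST_\psi(cm)\le e<\ST_\phi(m)<rm$. Hence $c_r\ge c_*$, which completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The separation does not depend on $\cM$ having a singular Choi matrix. Mix $\cM$ with the completely depolarizing channel with a small weight $\zeta$. Every Type-II error remains at least $(1-\zeta)^n$ times its former value, and the statistics of the test in Lemma~\ref{lem:probe} change continuously. Proposition~\ref{prop:separate} therefore also holds with $\cM$ of full Choi rank.
\end{remark}

\subsection{Consequences}

\begin{corollary}\label{cor:main}
Let $\phi,\psi$ be entangled pure states. Let $r_\phi=D(\upsilon\|\lambda^\phi)$, where $\upsilon$ is the uniform distribution.
\begin{enumerate}
\item[(i)] We have $\lim_{r\to0}c_r(\phi|\psi)=H(\phi)/H(\psi)$.
\item[(ii)] For positive $r\ge r_\phi$, including $r=\infty$, we have $c_r(\phi|\psi)=\max_{0\le\alpha\le1}H_\alpha(\phi)/H_\alpha(\psi)$.
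\item[(iii)] For every $r>0$,
\[
c_r(\phi|\Phi)=\max\{H(\tau):D(\tau\|\lambda^\phi)\le r\},\qquad
c_r(\Phi|\phi)=\frac1{H(\phi)} .
\]
The product of these two rates exceeds one unless $\lambda^\phi$ is uniform.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $H_{0,r}(\phi)$ for the maximum in~(iii). We have $H(\phi)\le H_{\alpha,r}(\phi)\le H_{0,r}(\phi)$, and $H_{0,r}(\phi)\to H(\phi)$ as $r\to0$. Since $\inf_{0<\alpha<1}H_\alpha(\psi)=H(\psi)$, this gives~(i).

For~(ii), let $\tau$ attain the maximum in~\eqref{eq:var} for $\phi$. Its value is at least that of $\upsilon$, while $H(\tau)\le H(\upsilon)$. Hence $D(\tau\|\lambda^\phi)\le r_\phi$, and so $H_{\alpha,r}(\phi)=H_\alpha(\phi)$.

The formulas in~(iii) follow from $H_\alpha(\Phi)=H_{\alpha,r}(\Phi)=1$. If $\lambda^\phi$ is not uniform, a small step from it towards $\upsilon$ strictly increases the entropy, so $H_{0,r}(\phi)>H(\phi)$.
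\end{proof}

For example, let $\lambda^\phi=(0.99,0.01)$. The memory that a copy of $\phi$ can always replace is $H(\phi)\approx0.081$ qubits. The memory needed to replace a copy of $\phi$ in all tasks is a whole qubit once $r\ge2.33$. In this sense pure-state entanglement is an irreversible resource for channel discrimination.

\begin{remark}\label{rem:replacer}
The entropy is the right measure when the \emph{alternative} is $\cR^\sigma$ with $\sigma>0$, the setting of~\cite{CMW}. Include the label $x$ in $R$. The divergence of a probe is then
\[
-H(B^n|R)_\rho-\tr[\rho_{B^n}\log\sigma^{\ox n}],
\]
where $\rho$ is the output under $\cN$. By continuity of the conditional entropy~\cite{Win}, a change of $o(1)$ in trace norm changes this by $o(n)$. Approximate conversion~\cite{BBPS} and Proposition~\ref{prop:stein} then give $\ST_\psi(ct)\ge\ST_\phi(t)$ for all $c>H(\phi)/H(\psi)$. In the pair~\eqref{eq:pair} it is the \emph{null} channel that has constant output.
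\end{remark}

\section{Incompressible memory in a fixed dimension}\label{sec:fixed}

The pairs of Section~\ref{sec:stein} have large dimension and consume many copies of the resource per use. We now show that a reference can be incompressible in any fixed dimension, with one copy of the probe per use.

Let $|A|\ge2$, let $\omega$ be a full-rank state on $A$, and let $\phi$ purify it. Fix a channel $\cG$ on $A$ whose Kraus operators $G_j$ span the hyperplane $\{G:\tr[G\omega]=0\}$. To construct one, scale a basis of this hyperplane so that $\sum_jG_j^\dagger G_j\le I$. Write the remainder as $\sum_i\proj{g_i}$, and add the Kraus operators $\ket{g_i'}\bra{g_i}$, where $g_i'$ is a unit vector orthogonal to $\omega g_i$. For $\ell\ge1$ put
\begin{equation}\label{eq:pair2}
\cM_\ell=2^{-\ell}\cI+(1-2^{-\ell})\cG .
\end{equation}
This channel has full Choi rank.

\begin{theorem}[Incompressibility]\label{thm:fixed}
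For the pair $(\cI,\cM_\ell)$ we have $D^\reg(\cI\|\cM_\ell)=D(\phi\|\cM_\ell(\phi))=\ell$. There is a constant $C$, depending only on $\omega$ and the fixed channel $\cG$, such that for all $\ell\ge1$ and $0\le q\le\log|A|$,
\begin{equation}\label{eq:fixed}
\frac{q}{\log|A|}\,\ell\ \le\ \ST_\Phi(q|\cI\|\cM_\ell)\ \le\ \frac{q}{\log|A|}\,\ell+C .
\end{equation}
Moreover, $\ST_\Phi(q|\cI\|\cM_\ell)=\ell$ implies $q\ge(1-C\,2^{-\ell/2})\log|A|$.
\end{theorem}

Take $|A|=2$, choose $\omega$ nearly pure, and then take $\ell$ large. The optimal probe $\phi^{\ox n}$ has arbitrarily small entropy per use, yet attaining its exponent requires almost one qubit of memory per use. Also, by Proposition~\ref{prop:stein}, every pair satisfies $\ST_\Phi(q)\ge(q/\log|A|)D^\reg$. The theorem shows that this factor cannot be improved.

We need coordinates on operators. Let $f_0(Y)=\tr Y/|A|$. Complete $f_0$ to a basis of the linear functionals on operators on $A$ by functionals of the form
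\[
f_j(Y)=\bra{a_j}Y\ket{b_j},\qquad a_j\perp b_j\quad(1\le j<|A|^2).
\]
This is possible because the traceless matrices are spanned by the rank-one matrices $\ket i\bra{i'}$ and $(\ket i+\ket{i'})(\bra i-\bra{i'})$ with $i\ne i'$. The dual basis consists of $O_0=I$ and traceless operators $O_j$. Put $C_1=\sum_{j\ge1}\|O_j\|_\infty$.

An operator on $A^n$ expands as $Y=\sum_w\widehat Y_w\,O_{w_1}\ox\cdots\ox O_{w_n}$. Let $|w|$ count the nonzero letters of the word $w$. For $s\ge1$ put $M_Y(s)=\max_ws^{|w|}|\widehat Y_w|$. The triangle inequality gives
\begin{equation}\label{eq:opnorm}
\|Y\|_\infty\le(1+C_1/s)^nM_Y(s).
\end{equation}

The next lemma says that an operator of low rank must have sizeable coefficients of high degree. It is a robust version of the leading-monomial argument behind the Schwartz--Zippel bound. Operator analogues of that bound were studied by Montanaro and Osborne~\cite{MO}.

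\begin{lemma}\label{lem:rank}
If $Y$ has rank at most $2^{nq}$ and $1\le s\le\Lambda$, then
\[
M_Y(s)\le(s/\Lambda)^{n(1-q/\log|A|)}\exp(2nC_1/s)\,M_Y(\Lambda).
\]
\end{lemma}

\begin{proof}
Assume $Y\ne0$. Fix $s'\in[s,\Lambda]$ and let $w$ attain $M_Y(s')$. Apply $f_{w_i}$ to each site with $w_i\ne0$. This compresses $Y$ to an operator $Y'$ on the other $n-|w|$ sites and does not increase the rank. The coefficient of the identity in $Y'$ is $\widehat Y_w$. By maximality of $w$, a coefficient of $Y'$ with $j$ nonzero letters has modulus at most $(s')^{-j}|\widehat Y_w|$. Hence
\[
|A|^{n-|w|}|\widehat Y_w|=|\tr Y'|\le2^{nq}\|Y'\|_\infty\le2^{nq}(1+C_1/s')^n|\widehat Y_w| .
\]
It follows that $|w|\ge n(1-q/\log|A|)-2nC_1/s'$. As a function of $\ln s'$, the quantity $\ln M_Y(s')$ is continuous and piecewise linear, and its slope is $|w|$ for a maximizing word. Integrating the slope bound from $\ln s$ to $\ln\Lambda$ proves the lemma.
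\end{proof}

A small Type-II error, on the other hand, forces the coefficients of high degree to be small.

\begin{lemma}\label{lem:coeff}
There is a constant $C_2\ge1$, depending only on $\omega$ and $\cG$, with the following property. Suppose that a pure probe $\xi$ and a test for $n$ uses of $(\cI,\cM_\ell)$ have errors $\ve,\beta$. Then there is an operator $Y$ on $A^n$, of rank at most the Schmidt rank of $\xi$, such that
\[
\tr[\omega^{\ox n}Y]=1-\ve,\qquad
\|\omega^{\ox n}Y-\xi_{A^n}\|_1\le\sqrt\ve,\qquad
M_Y(\Lambda)^2\le(2^\ell+C_2)^n\beta,
\]
where $\Lambda=\sqrt{1+2^\ell/C_2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the test, and define $Y$ by $\omega^{\ox n}Y=\tr_R[\proj\xi\Pi]$. The range of the right side lies in the support of $\xi_{A^n}$, which gives the rank bound. The trace identity is immediate. The trace-norm distance is at most $\|(I-\Pi)\ket\xi\|\le\sqrt\ve$.

On operators on $A$ define
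\[
\|Z\|_*^2=2^{-\ell}|\tr[\omega Z]|^2+(1-2^{-\ell})\sum_j|\tr[G_j\omega Z]|^2 .
\]
The sum over $j$ vanishes exactly on the multiples of $I$, so this is a Hilbert norm. Give the operators on $A^n$ its tensor power. With $J$ running over the Kraus operators of $\cM_\ell^{\ox n}$,
\[
\|Y\|_*^2=\sum_J|\bra\xi\Pi J\ket\xi|^2\le\sum_J\bra\xi J^\dagger\Pi J\ket\xi=\beta .
\]

The functionals $f_j$ with $j\ge1$ vanish on $I$, as does $Z\mapsto f_0(Z)-\tr[\omega Z]$. Choose $C_2\ge1$ so that the squared modulus of each of them is at most $\frac12C_2\sum_j|\tr[G_j\omega Z]|^2$. Since $\ell\ge1$, the squared dual norm of $f_j$ is at most $C_2$ for $j\ge1$. By Cauchy--Schwarz, that of $f_0$ is at most $2^\ell+C_2$. Dual Hilbert norms multiply under tensor products, so
\[
|\widehat Y_w|^2\le(2^\ell+C_2)^{n-|w|}C_2^{|w|}\beta .
\]
This is the stated bound on $M_Y(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
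We have $\bra\phi\cG(\phi)\ket\phi=\sum_j|\tr[G_j\omega]|^2=0$, so $D(\phi\|\cM_\ell(\phi))=\ell$. Since $\cM_\ell-2^{-\ell}\cI$ is completely positive, $D^\reg\le\ell$. The lower bound in~\eqref{eq:fixed} follows from Proposition~\ref{prop:stein}.

With $\fl{qn}$ ebits, every probe has Schmidt rank at most $2^{nq}$. In each branch, take $Y$ from Lemma~\ref{lem:coeff} and note that $1-\ve\le\|Y\|_\infty$. By~\eqref{eq:opnorm} and Lemma~\ref{lem:rank}, for $1\le s\le\Lambda$,
\[
(1-\ve)^2\le(2^\ell+C_2)^n\,(s/\Lambda)^{2n(1-q/\log|A|)}\exp(6nC_1/s)\,\beta .
\]
By convexity the same inequality holds for the averaged errors $\ve_n,\beta_n$. Thus
\begin{equation}\label{eq:master}
\ST_\Phi(q)\le\log(2^\ell+C_2)-2\Big(1-\frac q{\log|A|}\Big)\log\frac\Lambda s+\frac{9C_1}s .
\end{equation}
Take $s=1$ and use $2\log\Lambda=\log(2^\ell+C_2)-\log C_2$. This gives the upper bound in~\eqref{eq:fixed} for any $C\ge\log(1+C_2)+9C_1$.

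If $\Lambda\ge2$, take $s=\Lambda/2$ in~\eqref{eq:master} to get
\[
\ST_\Phi(q)\le\ell-2\Big(1-\frac q{\log|A|}\Big)+O(2^{-\ell/2}),
\]
where the implied constant depends only on $C_1$ and $C_2$. This proves the last assertion. If $\Lambda<2$, then $2^\ell<3C_2$, and the assertion is trivial once $C\ge\sqrt{3C_2}$.
\end{proof}

\section{Exchange rates in the other regimes}\label{sec:regimes}

We now fix the decay rate of the Type-II error and ask how fast the Type-I error tends to one or to zero. The regime turns out to determine which R\'enyi orders matter.

\begin{definition}[Strong converse and error exponents]
For $e>0$, consider the sequences of strategies that use $\psi$ at rate $t$ and satisfy $\liminf_n-\frac1n\log\beta_n\ge e$. Over these sequences define
\[
\SC_\psi(e,t)=\inf\,\limsup_n-\frac1n\log(1-\ve_n),\qquad
\ER_\psi(e,t)=\sup\,\liminf_n-\frac1n\log\ve_n .
\]
Let $c^{\rm sc}(\phi|\psi)$ be the infimum of all $c>0$ such that $\SC_\psi(e,ct)\le\SC_\phi(e,t)$ for every channel pair and all $e,t>0$. Define $c^{\rm er}(\phi|\psi)$ in the same way by the condition $\ER_\psi(e,ct)\ge\ER_\phi(e,t)$.
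\end{definition}

\subsection{Strong converse exponent}

\begin{theorem}\label{thm:sc}
For all entangled pure states $\phi,\psi$,
\[
c^{\rm sc}(\phi|\psi)=\max_{0\le\alpha\le1}\frac{H_\alpha(\phi)}{H_\alpha(\psi)} .
\]
\end{theorem}

\begin{proof}
The right side is $c_*$ for $r=\infty$. For $c>c_*$, use the exact conversion of Lemma~\ref{lem:convert} and declare $\cM$ when it fails. This multiplies both $1-\ve_n$ and $\beta_n$ by a factor tending to one. For $c<c_*$, Proposition~\ref{prop:separate} gives a pair with $\SC_\phi(e,m)=0<\SC_\psi(e,cm)$.
\end{proof}

\subsection{Error exponent}

In this regime heralded failures are no longer free. We use Jensen's theorem~\cite{Jen}: for entangled pure states, the infimum of $k/l$ over all exact deterministic LOCC conversions $\psi^{\ox k}\to\phi^{\ox l}$ equals $\max_{0\le\alpha\le\infty}H_\alpha(\phi)/H_\alpha(\psi)$.

\begin{theorem}\label{thm:er}
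For all entangled pure states $\phi,\psi$,
\[
c^{\rm er}(\phi|\psi)=\max_{0\le\alpha\le\infty}\frac{H_\alpha(\phi)}{H_\alpha(\psi)} .
\]
\end{theorem}

\begin{proof}
Suppose that $c$ exceeds the right side. Jensen's theorem, applied in blocks, converts $\psi^{\ox\fl{cm}}$ exactly into $\phi^{\ox m}$ for all large $m$. Both errors are then preserved.

Suppose that $c$ is smaller than the right side. By continuity, $cH_\alpha(\psi)<H_\alpha(\phi)$ for some $\alpha\in(0,1)\cup(1,\infty)$. If $\alpha<1$, Proposition~\ref{prop:separate} with $r=\infty$ gives a pair with $\ER_\psi(e,cm)=0<\ER_\phi(e,m)$.

If $\alpha>1$, let $\omega$ be the marginal of $\phi$ restricted to its support, and consider the pair $(\cI,\cM_\ell)$ from~\eqref{eq:pair2}. The assumption on $c$ says that $\varrho:=\|\lambda^\psi\|_\alpha^c$ exceeds $\|\omega\|_\alpha$. With $\Lambda$ as in Lemma~\ref{lem:coeff}, put
\[
\chi_\ell=(1+C_1/\Lambda)\sqrt{1+C_22^{-\ell}} .
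\]
This tends to one as $\ell\to\infty$, so we can fix $\ell$ with $\chi_\ell\|\omega\|_\alpha<\varrho$. Taking $\phi^{\ox n}$ as both probe and test gives $\ve_n=0$ and $\beta_n=2^{-n\ell}$. Hence $\ER_\phi(\ell,1)=\infty$.

Now take a strategy assisted by $\Psi=\psi^{\ox\fl{cn}}$. In each branch, Lemma~\ref{lem:coeff} and~\eqref{eq:opnorm} give
\[
\|\xi_{A^n}\|_\alpha\le\sqrt\ve+\|\omega\|_\alpha^n\|Y\|_\infty
\le\sqrt\ve+(\chi_\ell\|\omega\|_\alpha)^n\sqrt{2^{n\ell}\beta}\,.
\]
By~\eqref{eq:JP}, the vector $\lambda^\Psi$ is majorized by $\sum_xp_x\lambda^{\xi_x}$, after padding with zeros. The $\alpha$-norm is symmetric and convex, and the square root is concave. Therefore
\[
\varrho^n\le\|\lambda^\Psi\|_\alpha\le\sum_xp_x\|\lambda^{\xi_x}\|_\alpha
\le\sqrt{\ve_n}+(\chi_\ell\|\omega\|_\alpha)^n\sqrt{2^{n\ell}\beta_n}\,.
\]
If $\beta_n\le2^{-n\ell+o(n)}$, the last term is $o(\varrho^n)$. Then $\ve_n\ge\varrho^{2n}/4$ for large $n$, and so $\ER_\psi(\ell,c)\le2\log(1/\varrho)<\infty$.
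\end{proof}

\section{Discussion}

Across all channel pairs, the value of a pure entangled state for coherent discrimination is not determined by its entanglement entropy. It is governed by the R\'enyi entropies of orders $[0,1]$ for Stein and strong converse exponents, and of orders $[0,\infty]$ for error exponents. The entropy is recovered in the limit where the Stein exponent per copy tends to zero. The mechanism is visible in the pair~\eqref{eq:pair}: a part of the probe with negligible probability interferes with the equally unlikely events that make up the Type-II error.

Our exchange rates are worst-case statements over channels and supply rates. They do not give the curve $\ST_\Phi(q)$ for an arbitrary fixed pair, and they leave open the comparison of two states at exactly one copy per use. Sequential strategies are also not covered. Finally, Proposition~\ref{prop:key} uses the resource only through the monotones $T_L$, which extend to mixed states by convex roofs. It would be interesting to find the exchange rates for mixed states and noisy memories.

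\end{document}
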